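\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{enumerate}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wmax}{\omega_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}

\title{\LARGE \bf
Large-signal stability conditions for networks of ideal PWM converters:\\
how fast must they switch?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast a network of ideal lossless converters in continuous conduction must switch for its loads to extinguish every transient, whatever the evolution of the duty cycles. The answer depends on the graph that couples the inductors and capacitors. For a path loaded at one end (a cascade) whose modulators share a period, it suffices that the switching frequency exceed four times the \emph{sum} of the LC resonance frequencies, and the constant four is optimal. For a tree whose branches all end in loads, a frequency exponential in the depth suffices, and some trees require exponential growth. For one network with a cycle, no frequency suffices. The averaged model is stable in all three cases. The sufficient conditions require every coupling to conduct for some minimum time in each period, but they depend neither on that time nor on the loads, which may be nonlinear. The lower bounds use independently driven switches, two carrier frequencies and short pulses.
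\end{abstract}

\section{Introduction}

The energy stored in an ideal converter with passive loads cannot grow once the sources are removed. This gives a common Lyapunov function for all switch positions \cite{sv}. The function is only a weak one, because an oscillation that never reaches a load is never damped. Whether such an oscillation exists depends on the timing of the switches, which the averaged model ignores.

Haimovich, Middleton and De Nicol\'o \cite{hmd} settled this question for the semi-quasi-Z-source inverter of \cite{cao} with a linear resistive load. For all component values and all duty cycle evolutions that stay away from $0$ and $1$, the averaged model is exponentially stable. So is the switched model if the period $T$ of the pulse-width modulator (PWM) satisfies
\begin{equation}\label{eq:hmd}
T<\pi\sqrt{L_1C_1}.
\end{equation}
Other loads and conduction modes of the same inverter were treated in \cite{dhm}. General results on weak Lyapunov functions \cite{bjn,mhg} reduce stability to the absence of dissipation-free trajectories, which must then be checked for each circuit.

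Condition (\ref{eq:hmd}) involves neither the load nor the margin imposed on the duty cycle. A threshold obtained from averaging theory \cite{lb} depends on both, through the decay rate of the averaged model. It is natural to ask what replaces (\ref{eq:hmd}) when many converters are interconnected. Design practice suggests a fixed multiple of the highest natural frequency of the circuit.

We show that no such multiple works, and we determine how the required frequency grows. For cascades the resonance frequencies add up. We obtain a condition with optimal constant, which reduces exactly to (\ref{eq:hmd}) for the inverter. For radial networks a condition independent of loads and duty margins still exists, but the worst-case frequency is exponential in the size of the network. One cycle can prevent any such condition from existing. The stability results cover the nonlinear loads specified in Definition~\ref{def:stab}.

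The unloaded equations of a cascade have the form of the Frenet equations. The closest result to our cascade bound is that of Novikov and Yakovenko \cite{ny,ny2}, who bound the number of intersections of a smooth curve with a hyperplane by a dimensional term plus $4/\pi$ times the sum of its integral curvatures. The additive form of the bound originates there. We give a different proof, which yields the constant $2/\pi$ and allows couplings and states to vanish on intervals, as they do under PWM. Skew-symmetric chains with a single exciting signal have also been studied in nonholonomic control \cite{lpm}.

Section~\ref{sec:net} describes the models. Sections~\ref{sec:avg} and~\ref{sec:sw} contain the results for the averaged and the switched model, and Section~\ref{sec:conc} lists what remains open. The longer proofs are in the Appendix.

\textbf{Notation.} A prime denotes transposition and $\|\cdot\|$ the Euclidean or induced norm. The vector $x_D$ collects the entries of $x$ indexed by $D$. Relations involving derivatives or switching signals hold almost everywhere.

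\section{Converter networks}\label{sec:net}

\subsection{Switched and averaged models}

Consider a circuit with $n\ge2$ linear storage elements and ideal switches, operating in continuous conduction. Take as states $x_v=\sqrt{L}\,i_L$ for each inductor and $x_v=\sqrt{C}\,v_C$ for each capacitor. The \emph{coupling graph} has one vertex per state and one edge per pair of elements that exchange energy. We study the model
\begin{equation}\label{eq:model}
\dot x=J(t)x-g(x)+u(t).
\end{equation}
The matrix $J(t)$ is skew-symmetric. Its two entries for an edge $e$ are $\pm\omega_es_e(t)$, and all other entries are zero. Here $\omega_e>0$ is the resonance frequency $1/\sqrt{LC}$ of the pair, multiplied by a turns ratio if there is one. The measurable signal $s_e$ takes values in $\{0,1\}$ in the switched model, and is a duty cycle in $[0,1]$ in the averaged model. A \emph{fixed} edge has $s_e\equiv1$.

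The loads act on a set $D$ of vertices: the $v$-th entry of $g(x)$ is $g_v(x_v)$ for $v\in D$ and zero otherwise. The bounded input $u$ contains the sources.

The network is \emph{radial} if its graph is a rooted tree and every childless vertex belongs to $D$. Write $v^+$ for the parent of $v$, and $a_v=\omega_es_e$ for $e=\{v,v^+\}$. After changing the signs of some states, the equation $\dot x=Jx$ reads
\begin{equation}\label{eq:tree}
\dot x_v=a_vx_{v^+}-\sum_{c:\,c^+=v}a_cx_c,
\end{equation}
where the first term is absent at the root. A \emph{cascade} is a radial network whose graph is a path $1,\dots,n$, with $1\in D$ and $j^+=j+1$. Its $j$-th edge is $\{j,j+1\}$.

Chains of buck, boost, buck-boost and \'Cuk stages and LC low-pass filters are cascades. For instance, a four-switch buck-boost stage obeys $L\,di/dt=s\,v_{\rm in}-\tilde s\,v_{\rm out}$, where $s$ and $\tilde s$ are driven independently. The inverter of \cite{hmd} is the cascade $v_{C_2},i_{L_2},v_{C_1},i_{L_1}$. Its first edge is fixed, the other two are complementary, and $\omega_3=1/\sqrt{L_1C_1}$.

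We consider three classes of signals $s:\R\to[0,1]$, for $0<d\le1$ and $0<\epsilon\le T$:
\begin{itemize}
\item $s\in\cA(d)$ if $s\ge d$;
\item $s\in\cC(T,\epsilon)$ if there is a phase $\tau$ such that $s=1$ on $[\tau+pT,\tau+pT+\epsilon]$ for every integer $p$;
\item $s\in\cP(T,\epsilon)$ if $\int_t^{t+T}s\ge\epsilon$ for every $t$.
\end{itemize}
The first describes the averaged model. The second contains the leading-edge and trailing-edge PWM signals of periods $T,T/2,T/3,\dots$ with on-times at least $\epsilon$; phases and duty cycle evolutions are arbitrary and may differ between edges. The third contains the second and also allows unrelated clocks with periods up to $T$.

\subsection{Large-signal stability}

\begin{defn}\label{def:stab}
A network is \emph{stable over} a class if the following hold whenever the signals of its non-fixed edges lie in that class, with constants independent of the signals.
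\begin{enumerate}[a)]
\item For any linear loads $g_v(\xi)=r_v\xi$ with $r_v>0$, there are $K,\lambda,G>0$ such that
\[
\|x(t)\|\le Ke^{-\lambda t}\|x(0)\|+G\sup_{[0,t]}\|u\|.
\]
\item For any continuous loads with $\xi g_v(\xi)\ge0$ and $|g_v(\xi)|\to\infty$ as $|\xi|\to\infty$, and any $U\ge0$, there is $B$ such that $\limsup_{t\to\infty}\|x(t)\|\le B$ for all solutions with $\|u\|\le U$.
\item If the loads in b) are also strictly increasing, then the difference between two solutions with the same signals and the same input tends to zero.
\end{enumerate}
\end{defn}

Items a) and b) apply also to signals produced by feedback. Item c) is what open-loop operation requires. The next lemma is a form of the familiar link between observability and stability \cite{bjn,mhg}. Its treatment of item b) is in the spirit of the time-invariant result of \cite{at}.

\begin{lem}\label{lem:obs}
Fix one of the three classes. Suppose that, for all signals in it, the only solution on $[0,\infty)$ of
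\begin{equation}\label{eq:hidden}
\dot x=J(t)x,\qquad x_D\equiv0,
\end{equation}
is zero. Then the network is stable over that class.
\end{lem}

We call a nonzero periodic solution $x^*$ of (\ref{eq:hidden}) a \emph{hidden oscillation}. Adding any multiple of $x^*$ to a solution of (\ref{eq:model}) gives another solution. A hidden oscillation therefore rules out each of a), b) and c), for every load.

\section{Averaged model stability}\label{sec:avg}

The averaged model yields to the zero-forcing argument known from structural observability \cite{rhs}.

\begin{theorem}\label{thm:avg}
Every radial network is stable over $\cA(d)$, for every $d\in(0,1]$ and all component values.
\end{theorem}
\begin{proof}
Let $x$ satisfy (\ref{eq:hidden}). If $x$ vanishes at $v$ and at its children, then (\ref{eq:tree}) gives $a_vx_{v^+}=0$, so $x_{v^+}\equiv0$. Induction from the childless vertices gives $x\equiv0$, and Lemma~\ref{lem:obs} applies.
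\end{proof}

In the switched model, $a_vx_{v^+}=0$ shows only that $x_{v^+}$ vanishes at some time in each period. The issue is whether the rest of the network can keep producing these zeros.

\section{Switched model stability}\label{sec:sw}

Consider first a cascade whose edges $1,\dots,\kappa-1$ are fixed, where $1\le\kappa\le n-2$. The choice $\kappa=1$ imposes no restriction. Define
\begin{equation}\label{eq:Omega}
\Omega:=2\sum_{j=\kappa+1}^{n-2}\omega_j+\omega_{n-1},\qquad
\rho_j:=\Big(\sum_{i\le j}x_i^2\Big)^{1/2}.
\end{equation}
The main estimate limits how often the initial segments of the cascade can be emptied of energy and refilled.

\begin{lem}\label{lem:count}
Let $x$ be a nonzero solution of (\ref{eq:hidden}) for this cascade, with arbitrary signals in $[0,1]$ on the remaining edges. For $t^*>0$, let $E_j$ be the number of connected components of $\{t\in(0,t^*):\rho_j(t)>0\}$. Then
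\begin{equation}\label{eq:count}
\pi\sum_{j=\kappa+1}^{n-1}E_j\le\Omega\,t^*+2\pi n.
\end{equation}
\end{lem}

\begin{theorem}\label{thm:casc}
For every $\epsilon\in(0,T]$, the cascade is
\begin{enumerate}[a)]
\item stable over $\cC(T,\epsilon)$ if $T\Omega<\pi$;
\item stable over $\cP(T,\epsilon)$ if $2T\Omega<\pi$.
\end{enumerate}
\end{theorem}

For the semi-quasi-Z-source inverter, $n=4$, $\kappa=2$ and $\Omega=1/\sqrt{L_1C_1}$, so item a) is exactly (\ref{eq:hmd}). For any cascade, writing $f_j=\omega_j/2\pi$, the condition in a) holds whenever
\begin{equation}\label{eq:four}
1/T>4\,(f_1+\dots+f_{n-1}).
\end{equation}

For a radial network, let $H$ be the largest distance from the root, and let $\wmax$ be the largest eigenvalue of the adjacency matrix with weights $\omega_e$. This is the highest natural frequency of the unloaded circuit with all couplings conducting. It bounds the norm of every principal submatrix of $J(t)$.

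\begin{theorem}\label{thm:rad}
If $3^{H-1}T\wmax<1$, then the radial network is stable over $\cP(T,\epsilon)$ for every $\epsilon\in(0,T]$.
\end{theorem}

The next result shows that the sum in (\ref{eq:four}) and the exponential in Theorem~\ref{thm:rad} are both needed, and that Theorem~\ref{thm:rad} has no counterpart for general graphs. Here every edge is switched independently. We say that a network \emph{fails at period $T$} if it has a hidden oscillation under $\{0,1\}$-valued PWM signals with periods $T$ and $T/\nu$, for some positive integer $\nu$, whose on-times and off-times are all at least some $\epsilon>0$. These signals belong to $\cC(T,\epsilon)$.

\begin{theorem}\label{thm:low}
Let $q\ge1$ be an integer and let $\omega>0$.
\begin{enumerate}[a)]
\item The cascade with $n\ge5q+2$ and $D=\{1\}$ has $q$ edges with the following property. If their weights are at least $\omega$, then, whatever the other weights, the cascade fails at every period $T>\pi/(2q\omega)$.
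\item There is a radial network of $6q+6$ identical four-switch buck-boost stages, with $n=12q+12$, $H=10q+11$ and all weights equal to $\omega$, that fails at every period $T>2^{-q-2}\pi/\omega$.
\item There is a bipartite coupling graph with seven vertices, one cycle and two loads that, for all weights, is stable over every $\cA(d)$ and fails at every period $T>0$.
\end{enumerate}
\end{theorem}

In item a), give the $q$ edges weight $\omega$ and let the other weights tend to zero. The right-hand side of (\ref{eq:four}) tends to $2q\omega/\pi$, and the cascade fails at every lower switching frequency. The constant $4$ therefore cannot be reduced, however many resonances dominate the sum.

Define the \emph{critical frequency} $f^*$ as the infimum of those $f>0$ such that the network is stable over $\cC(T,\epsilon)$ whenever $0<\epsilon\le T<1/f$.

\begin{cor}\label{cor:crit}
A cascade with $n\ge3$ and independently switched edges of equal weight $\omega$ satisfies
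\[
\frac{2}{\pi}\Big\lfloor\frac{n-2}{5}\Big\rfloor\omega\le f^*\le\frac{2n-5}{\pi}\,\omega .
\]
Every radial network has $f^*\le3^{H-1}\wmax$. The networks in Theorem~\ref{thm:low}b) have $f^*\ge2^{1+n/12}\omega/\pi$, and the one in Theorem~\ref{thm:low}c) has $f^*=\infty$.
\end{cor}
\begin{proof}
Combine Theorem~\ref{thm:casc}a), with $\kappa=1$, and Theorems~\ref{thm:rad} and~\ref{thm:low}.
\end{proof}

The equal-weight cascades and trees above have vertex degrees at most three, so $\wmax\le3\omega$. Hence, for any prescribed ratio between the switching frequency and the highest natural frequency, some chain of identical converters has a transient that never decays, although its averaged model is stable.

\section{Conclusions}\label{sec:conc}

The period bound of \cite{hmd} is one case of an additive law for cascades of ideal converters, whose constant is optimal. A bound independent of loads and duty margins also exists for every radial network, at a worst-case exponential cost. It need not exist once the coupling graph has a cycle.

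Several questions remain open. The base of the exponential in $H$ is only located between $2^{1/10}$ and $3$. Our lower bounds use two carrier frequencies and short pulses, so a single carrier frequency or a prescribed duty margin may allow better conditions. The decay rates in Lemma~\ref{lem:obs} come from compactness and are not explicit. Discontinuous conduction is not covered.

\appendix

\section*{Proof of Lemma~\ref{lem:obs}}

We first show that there are $\sigma,c>0$ such that all solutions of $\dot z=Jz$ satisfy $\|z(t)\|\le c\int_t^{t+\sigma}\|z_D\|$. Each class is shift invariant. If the claim were false, there would thus be signals $s^i$ and solutions $z^i$ with $\|z^i\|\equiv1$ and $\int_0^i\|z_D^i\|<1/i$. Each class is also weak-$*$ sequentially compact; for $\cC$, first extract convergent phases in $[0,T]$. Along a subsequence, $s^i$ converges weak-$*$ and, by the Arzel\`a--Ascoli theorem, $z^i$ converges locally uniformly. Passing to the limit in the integral equation gives a nonzero solution of (\ref{eq:hidden}), a contradiction.

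The transition matrices of $J$ are orthogonal. By variation of constants, after enlarging $c$, every solution of $\dot x=Jx+w$ satisfies
\begin{equation}\label{eq:obs}
\|x(t)\|\le c\int_t^{t+\sigma}\big(\|x_D\|+\|w\|\big).
\end{equation}
For (\ref{eq:model}) with $\|u\|\le U$, put $\gamma=\|x_D\|+\|g(x)\|$, $\Pi=x'g(x)\ge0$ and $X=\|x(t)\|$. The norm of $x$ grows at rate at most $U$. With integrals over $[t,t+\sigma]$,
\begin{equation}\label{eq:bal}
\begin{aligned}
\|x(t+\sigma)\|^2&\le(X+\sigma U)^2-2\textstyle\int\Pi,\\
\textstyle\int\gamma&\ge X/c-\sigma U.
\end{aligned}
\end{equation}

a) Here $\Pi\ge m\gamma^2$ for some $m>0$. For $u=0$, the Cauchy--Schwarz inequality gives $\int\Pi\ge mX^2/(c^2\sigma)$, and hence uniform exponential decay. Variation of constants gives the input term.

b) Both $|\xi|$ and $|g_v(\xi)|$ tend to infinity together, so $\xi g_v(\xi)/(|\xi|+|g_v(\xi)|)\to\infty$. For each $M$ there is thus $c_M$ with $\Pi\ge M\gamma-c_M$. Taking $M=c(\sigma U+1)$ in (\ref{eq:bal}) yields
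\[
\|x(t+\sigma)\|^2\le X^2-2X+c_1
\]
for a constant $c_1\ge0$. The squared norm drops by at least $1$ whenever $X\ge(c_1+1)/2$. We may therefore take $B=(c_1+1)/2+2\sigma U$.

c) The two solutions $x,\tilde x$ are bounded by b). Their difference obeys $\dot\delta=J\delta+w$ with $w=g(\tilde x)-g(x)$, and $\|\delta\|$ decreases to a limit $\delta_\infty$. By strict monotonicity and compactness, for each $\eta>0$ there is $m>0$ with $-\delta'w\ge m(\|\delta_D\|+\|w\|-\eta)$. If $\delta_\infty>0$, choose $\eta<\delta_\infty/(c\sigma)$. By (\ref{eq:obs}), $\|\delta\|^2$ then loses a fixed positive amount on every interval of length $\sigma$, which is impossible.\hfill\QED

\section*{Proof of Lemma~\ref{lem:count}}

We have $\dot x_j=a_jx_{j+1}-a_{j-1}x_{j-1}$, with $a_0=a_n=0$. Since $x_1\equiv0$ and the first $\kappa-1$ edges are fixed, $\rho_\kappa\equiv0$. On $U_j:=\{\rho_j>0\}$ define $\theta_j\in[-\pi/2,\pi/2]$ by
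\[
x_j=\rho_j\sin\theta_j,\qquad\rho_{j-1}=\rho_j\cos\theta_j,
\]
and set $\theta_j=0$ elsewhere. The function $\rho_j$ is Lipschitz, so its derivative vanishes almost everywhere on its zero set. The function $\theta_j$ is locally Lipschitz on $U_j$. Differentiation gives $\dot\rho_j=a_jx_{j+1}\sin\theta_j$ and, on $U_j$,
\begin{equation}\label{eq:theta}
\dot\theta_j=\psi_j-a_{j-1}\sin\theta_{j-1},\quad
\psi_j:=a_j\tan\theta_{j+1}\cos\theta_j.
\end{equation}
Here $\psi_n=0$, and we set $\psi_j=0$ outside $U_j$.

Fix $\kappa<j<n$. On $U_j\subset U_{j+1}$ consider the cross term
\[
\Phi:=\tfrac{2}{\pi}\,\theta_j\theta_{j+1},\qquad|\Phi|\le\pi/2.
\]
Since $(\pi/2-|\theta|)|\tan\theta|\le1$ for $|\theta|<\pi/2$,
\[
\tfrac2\pi\theta_{j+1}\psi_j\ge|\psi_j|-\tfrac2\pi a_j\cos\theta_j.
\]
Using (\ref{eq:theta}) for $j$ and $j+1$, and then the inequality $\cos\theta+\theta\sin\theta\le\pi/2$, we obtain
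\begin{align}
\dot\Phi&\ge|\psi_j|-|\psi_{j+1}|-a_{j-1}|\sin\theta_{j-1}|\notag\\
&\qquad-\tfrac2\pi a_j(\cos\theta_j+\theta_j\sin\theta_j)\notag\\
&\ge|\psi_j|-|\psi_{j+1}|-b_j.\label{eq:Phi}
\end{align}
Here $b_j=\omega_{j-1}+\omega_j$, except that $b_{\kappa+1}=\omega_{\kappa+1}$ because $\theta_\kappa\equiv0$. Note that $\sum_jb_j=\Omega$.

Assume that $\psi_{j+1}$ is integrable on $(0,t^*)$, as is true for $j=n-1$. Let $(\alpha,\beta)$ be a component of $U_j\cap(0,t^*)$. By (\ref{eq:Phi}), $\psi_j$ is integrable on it. By (\ref{eq:theta}), $\theta_j$ then has limits at both ends.

Suppose that $\rho_j(\alpha)=0$, and let $\theta^*$ be the limit of $\theta_j$ at $\alpha$. The integral of
\begin{equation}\label{eq:log}
\tfrac{d}{dt}\log\rho_j=a_j\sin\theta_j\tan\theta_{j+1}
\end{equation}
diverges to $+\infty$ at $\alpha$. If $|\theta^*|<\pi/2$, then near $\alpha$ the right-hand side equals $\psi_j\tan\theta_j$ and is integrable. Hence $|\theta^*|=\pi/2$. The right-hand side of (\ref{eq:log}) is also unbounded above near $\alpha$, so $\theta_{j+1}\to\theta^*$ along some sequence $t\downarrow\alpha$. Along this sequence $\Phi\to\pi/2$. In the same way, if $\rho_j(\beta)=0$, then $\Phi\to-\pi/2$ along some sequence $t\uparrow\beta$.

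Integrate (\ref{eq:Phi}) between points of these sequences. An endpoint at which $\rho_j=0$ contributes $-\pi/2$ to the increment of $\Phi$. Any other endpoint is $0$ or $t^*$, and contributes at most $\pi/2$. Summing over the components gives
\[
\int_0^{t^*}|\psi_j|+\pi E_j\le\int_0^{t^*}|\psi_{j+1}|+b_jt^*+2\pi.
\]
Thus $E_j$ is finite and $\psi_j$ is integrable, so the argument continues down to $j=\kappa+1$. Adding these inequalities proves (\ref{eq:count}).\hfill\QED

\section*{Proof of Theorem~\ref{thm:casc}}

By Lemma~\ref{lem:obs}, it suffices to exclude a nonzero solution of (\ref{eq:hidden}). For such a solution $\rho_\kappa\equiv0$, and $\rho_n$ never vanishes. We use repeatedly that $a_jx_{j+1}=0$ on any interval where $\rho_j\equiv0$.

a) Choose the phases so that $0\le\tau_\kappa<T$ and $\tau_{j-1}\le\tau_j<\tau_{j-1}+T$. Put $t_{j,p}=\tau_j+pT$ for integers $p\ge0$. Edge $j$ conducts immediately after $t_{j,p}$, so by continuity $\rho_{\kappa+1}(t_{\kappa,p})=0$. Likewise, if $\rho_j\equiv0$ on $[t_{j-1,p},t_{j-1,p+1}]$, then $\rho_{j+1}(t_{j,p})=0$.

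Since $\rho_n>0$, for each $p$ there is $j\in\{\kappa+1,\dots,n-1\}$ such that $\rho_j$ vanishes at $t_{j-1,p}$ but not throughout the following period. A component of $U_j$ then begins in $[t_{j-1,p},t_{j-1,p+1})$. Different $p$ with the same $j$ give different components. Apply Lemma~\ref{lem:count} with $t^*=(N+n)T$, counting $p=0,\dots,N-1$:
\[
\pi N\le\Omega(N+n)T+2\pi n.
\]
Letting $N\to\infty$ gives $T\Omega\ge\pi$, a contradiction.

b) Let $I_{j,p}=[(2p+j)T,(2p+j+1)T]$. Every edge conducts on a subset of positive measure of each such interval. In particular $\rho_{\kappa+1}$ has a zero in $I_{\kappa,p}$. Suppose that $\rho_j$ has a zero in $I_{j-1,p}$. If it remains zero until the end of $I_{j,p}$, then $\rho_{j+1}$ has a zero in $I_{j,p}$. Otherwise a component of $U_j$ begins in $[(2p+j-1)T,(2p+j+1)T)$. For fixed $j$ these intervals are disjoint. As before, $\pi N\le\Omega(2N+n)T+2\pi n$ for all $N$, so $2T\Omega\ge\pi$.\hfill\QED

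\section*{Proof of Theorem~\ref{thm:rad}}

Let $x$ satisfy (\ref{eq:hidden}). The height of a vertex is its largest distance to a descendant. We claim that, for $1\le h\le H$, the state of each vertex of height at most $h$ has a zero in every closed interval of length $\ell_h:=3^{h-1}T$. For a childless vertex $v$ we have $x_v\equiv0$ and $a_vx_{v^+}=0$. This proves the case $h=1$.

Assume the claim for some $h<H$. Suppose that $b^+$ has height $h+1$ and that $x_{b^+}$ has no zero on a closed interval of length $3\ell_h$. Choose zeros $t_1,t_2$ of $x_b$ in the first and last thirds of that interval, and let $I=[t_1,t_2]$. Let $\xi$ collect the states of $b$ and its descendants, and let $J_b$ be the corresponding submatrix of $J$. Every entry of $\xi$ has a zero in $I$, because $|I|\ge\ell_h$.

Put $w_v=\int_I|(J_b\xi)_v|$. For $v\ne b$ we have $\dot\xi_v=(J_b\xi)_v$, so $|\xi_v|\le w_v$ on $I$. The remaining equation is $\dot\xi_b=(J_b\xi)_b+a_bx_{b^+}$. Its last term does not change sign and $\xi_b$ vanishes at both ends of $I$, so $\int_I|a_bx_{b^+}|\le w_b$. Hence $|\xi_b|\le\frac12\int_I|\dot\xi_b|\le w_b$ as well. Minkowski's inequality now gives
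\[
\max_I\|\xi\|\le\|w\|\le\int_I\|J_b\xi\|\le3\ell_h\wmax\max_I\|\xi\|.
\]
Since $3\ell_h\wmax<1$, we get $\xi\equiv0$ on $I$, and so $a_bx_{b^+}=0$ there. This is impossible, because $|I|\ge T$. The claim follows.

Every entry of $x$ thus has a zero in $[0,\ell_H]$. The constant norm of $x$ then satisfies $\|x\|\le\int_0^{\ell_H}\|Jx\|\le\ell_H\wmax\|x\|$. Hence $x=0$, and Lemma~\ref{lem:obs} applies.\hfill\QED

\section*{Proof of Theorem~\ref{thm:low}}

In each example, every loaded vertex has exactly one neighbor, which we call \emph{monitored}. Delete the loaded vertices. In what remains we choose a rooted spanning tree, with an unmonitored root and signs as in (\ref{eq:tree}).

A \emph{move of $v$} is a closed time interval on which the signal of $e=\{v,v^+\}$ is a constant in $(0,1)$ and the adjacent edges are off. It \emph{involves} $v$ and $v^+$, and it maps $(x_v,x_{v^+})$ to
\[
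(x_v\cos\phi+x_{v^+}\sin\phi,\ -x_v\sin\phi+x_{v^+}\cos\phi).
\]
The angle $\phi$ can be any positive number less than $\omega_e$ times the length of the interval. A \emph{script} is a solution of period $\Theta=NT$, with $N$ a positive integer, generated by finitely many moves per period with all other signals zero, such that:
\begin{enumerate}[(S1)]
\item the endpoints of the moves are rational multiples of $T$, moves involving a common vertex are disjoint, every non-root vertex has a move, and some instant lies in no move;
\item $x_{v^+}\ne0$ at the end of each move of $v$;
\item if $v$ is monitored, no move involving $v$ contains a multiple of $T$, each interval $((p-1)T,pT)$ contains such moves, and the last of them is a move of $v$ that ends with $x_v=0$.
\end{enumerate}

\begin{lem}\label{lem:real}
If a script exists, the network fails at period $T$.
\end{lem}
\begin{proof}
Choose a rational, non-integer multiple $t_0$ of $T$ that lies in no move. Choose $\nu$ so that $t_0$ and all endpoints are multiples of $T/\nu$. Drive every undeleted edge by PWM of period $T/\nu$, conducting at the start of each period. Use the duty cycle $d_i$ on the edge of the $i$-th move during that move, and a small duty cycle $\eta$ in all other cases, including on edges outside the tree. For $\eta=0$ and the $d_i$ of the script, each move performs its scripted rotation.

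Take as unknowns the $d_i$ and the state $x(t_0)$, the latter on the sphere containing the script. Impose $x_v(t_0+\Theta)=x_v(t_0)$ for every non-root $v$. For each move of $v$, require $x_v$ to have its scripted value at the end of the move. For the last moves in (S3), require $x_v(pT)=0$ instead, reading times modulo $\Theta$. There are as many equations as unknowns. In each PWM period all edges conduct for a fraction $\eta$, and afterwards only pairwise disjoint edges conduct. The equations therefore extend smoothly to $\eta$ near $0$.

Let $\delta$ be a variation of the unknowns in the kernel of the linearized equations at $\eta=0$. Then $\delta x_v=0$ at the end of every move of $v$. This includes the last moves in (S3), after which $x_v$ is constant until $pT$.

Let $Q_v$ be the sum of the squared states of $v$ and its descendants. It changes only during moves of $v$. We show by induction from the childless vertices that $\delta Q_v=0$ outside these moves. At the end of a move of $v$ no child is moving, so
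\[
\delta Q_v=2x_v\,\delta x_v+\sum_{c^+=v}\delta Q_c=0.
\]
This value persists until the next move of $v$, and across $t_0+\Theta$ by the periodicity equations. At the root, $\delta Q_v=0$ by the choice of the sphere.

It follows that $x_v\,\delta x_v=0$ between the moves involving $v$. After a move of $v$ we know that $\delta x_v=0$. After a move of a child, (S2) gives $x_v\neq0$, so again $\delta x_v=0$. The periodicity equations carry this to $t_0$ for non-root vertices. For the root, use that its scripted value at $t_0$ is nonzero. Thus $\delta x(t_0)=0$, and both states involved in a move have zero variation at both its ends. The rotated pair is nonzero, so $\delta d_i=0$. The kernel is therefore trivial.

The implicit function theorem gives a solution for small $\eta>0$, with $\eta<d_i<1$. The root state is periodic too, because the norm is conserved and that state stays near its nonzero scripted value at $t_0$ and $t_0+\Theta$. For small $\epsilon>0$, all undeleted edges are off on the intervals $[pT-\epsilon,pT)$, so the monitored states are zero there. Let the edges to the loaded vertices conduct exactly on these intervals. The loaded states then remain zero, and we have a hidden oscillation.
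\end{proof}

\emph{Building scripts.} Suppose that one of $x_v,x_{v^+}$ is large in modulus. A move through a small angle takes the other from a given value $\alpha$ to a given value $\beta\neq\alpha$ in either of two cases:
\begin{itemize}
\item the large state is $x_{v^+}$ and has the sign of $\beta-\alpha$;
\item the large state is $x_v$ and has the opposite sign.
\end{itemize}
We say that the large state \emph{drives} the other. It keeps its sign, and its square changes by $\alpha^2-\beta^2$, whatever its size. The angle tends to zero as its size grows relative to $|\alpha|+|\beta|$.

We describe such moves as instantaneous, at distinct instants that are not multiples of $T$. The instants will not depend on the amplitudes. One can thus fix the instants first, then short disjoint intervals around them, and then the amplitudes one after another, so that each angle fits its interval.

Vertices are added toward the root. At an intermediate stage we have a periodic solution on a subtree whose top state also undergoes prescribed nonzero jumps, called \emph{kicks}. The next vertex turns these kicks into moves. We track the number of sign changes in the cyclic sequence of kicks over one period $\Theta$.

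\emph{Start.} Let $N$ be even and take one monitored vertex. In successive intervals of length $T$, kick it alternately $0\to1\to0$ and $0\to-1\to0$. This gives $N$ sign changes.

\emph{Step A: one more vertex.} Suppose there are $r\ge2$ sign changes. Add a parent. In each gap between kicks of opposite signs, at any instant we choose, kick the parent to $\pm M$, with the sign of the coming kick. For large $M$ it drives all the old kicks. There are now exactly $r$ kicks, and their signs alternate.

\emph{Step B: clustering.} Suppose the kicks alternate and are divided into consecutive groups of even size $R$, each beginning with a positive kick. Around the first kick of each group take a short open \emph{window} that contains no multiple of $T$. Step A places the new $i$-th kick anywhere between the old kicks $i-1$ and $i$. If the first $i<R$ old kicks of a group lie in its window, the first $i+1$ new ones can therefore be placed there. After $R-1$ or more applications of Step A, each group lies in its window. Outside the windows the top state is close to $-M$.

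\emph{Step C: closing.} Suppose there are $2m$ sign changes and $\omega\Theta>\pi$. We complete the script with a path of $5m$ or more vertices, of whose edges only $m$ need weight at least $\omega$.

Apply Step A, and then Step B with $R=2m$. This uses $2m$ or more vertices and puts all kicks in one window $W$, which we take so short that $\omega(\Theta-|W|)>\pi$.

Now let the top vertex $k$ have $r$ kicks in $W$, with signs $+,-,\dots,+,-$. Add $b=k^+$ and $b^+$, joined by an edge of weight at least $\omega$, and take amplitudes $M_2\gg M_1$, both large. Vertex $b$ enters $W$ near $M_1$ and drives the kicks of $k$. After the $i$-th of them, for $1\le i<r$, kick $b^+$ to $(-1)^iM_2$ and let it drive $b$ to $(-1)^iM_1$. Both states leave $W$ negative. Outside $W$, perform one move of $b$ through the angle $\pi$. It reverses both signs, as periodicity requires.

The kicks of $b^+$ have signs $-,+,\dots,-$, so only $r-2$ sign changes remain. If $r>2$, Step A turns them into $r-2$ alternating kicks in $W$, the first one positive, and we repeat. If $r=2$, the only kick is negative, and we add a root with a large negative state to drive it. That state is periodic by conservation of the norm. Each of the $m$ rounds uses three vertices.

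\emph{Step D: branching.} Suppose Step B has been carried out with $R=8$, and let $k$ be the top vertex. Add $b=k^+$ together with a second, monitored child $c$ of $b$. Take
\[
0<\mu_2\ll\mu_1\ll M\ll M_1\ll M_2\ll M_3.
\]
Once in each interval $((p-1)T,pT)$, during a short time outside the windows, do the following:
\begin{enumerate}
\item kick $b$ to $-\mu_1$ and let it drive $c$ from $0$ to $-\mu_2$;
\item let $k$, which is near $-M$, drive $x_b$ to the opposite of its current value, which leaves $x_k$ unchanged;
\item let $b$ drive $c$ back to $0$.
\end{enumerate}
In each window do the following:
\begin{enumerate}
\item kick $b$ to $-M_3$, let it drive $c$ to $-M_2$, and kick $b$ to $M_1$;
\item let $b$ drive the eight kicks of $k$; after each positive one kick $b$ to $-M_1$, and after each negative one except the last let $c$ drive $b$ to $M_1$;
\item kick $b$ to $M_3$ and let it drive $c$ to $0$.
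\end{enumerate}
Both routines end with $x_b>0$ and $x_c=0$. All kicks of $b$ outside the windows are therefore negative, and those in a window have signs $-,+,-,-,-,-,+$. There are four sign changes per window instead of eight, so Step D halves their number.

In all these steps each new tree edge receives a move, and every move ends with a nonzero parent state. The monitored vertices satisfy (S3) by construction. The final window $W$ contains instants lying in no move. Hence Step C produces a script.

a) Take $N=2q$. Apply the Start at vertex $2$, and then Step C with $m=q$ to the remaining $n-2\ge5q$ vertices. The condition $\omega\Theta>\pi$ reads $T>\pi/(2q\omega)$, and Lemma~\ref{lem:real} applies.

b) Take a path with vertices $0,\dots,10q+11$, loaded at $0$ and rooted at the other end. To each of the vertices $10,20,\dots,10q$ attach a path of two vertices that ends in a load. Let the even vertices of the main path and the loaded vertices be capacitors, and let the others be inductors. Each inductor, with its two couplings and the capacitor below it, is a four-switch buck-boost stage; the root inductor is fed by the source. There are $6q+6$ stages.

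Take $N=2^{q+2}$ and apply the Start at vertex $1$. At least eight unbranched vertices precede each branch vertex. Use them for Step A followed by Step B with $R=8$, and apply Step D at the branch vertex. After vertex $10q$ there are $N/2^q=4$ sign changes. Step C with $m=2$ uses the last eleven vertices and requires $2^{q+2}\omega T>\pi$. Lemma~\ref{lem:real} applies again.

c) Take the root $1$, with $2^+=1$, $3^+=4^+=2$ and $5^+=4$. Add the edge $\{1,5\}$, and attach loaded vertices $6$ and $7$ to $2$ and $4$, respectively.

Let $x$ satisfy (\ref{eq:hidden}) with signals in $\cA(d)$. The equations of $6$ and $7$ give $x_2\equiv x_4\equiv0$. Those of $4$, $5$ and $2$ then give, in turn, $x_5\equiv0$, $x_1\equiv0$ and $x_3\equiv0$. By Lemma~\ref{lem:obs}, the network is stable over $\cA(d)$.

For the switched model take $N=1$ and $M\gg1$. Begin with $x_2=x_4=0$, and with $x_1,x_3,x_5$ negative and much larger than $M$ in modulus. Perform six moves:
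\begin{enumerate}
\item vertex $1$ drives $x_2$ to $-M$;
\item vertex $2$ drives $x_4$ to $-1$;
\item vertex $5$ drives $x_4$ to $1$;
\item vertex $2$ drives $x_4$ to $0$;
\item vertex $3$ drives $x_2$ to $M$;
\item vertex $1$ drives $x_2$ to $0$.
\end{enumerate}
The third and fifth moves only reverse the sign of the driven state, so $x_5$ and $x_3$ are unchanged. By conservation of the norm, $x_1$ also returns to its initial value. Conditions (S1)--(S3) hold, and the angles can be made small enough for any $T>0$ and any weights. Lemma~\ref{lem:real} completes the proof.\hfill\QED

\end{document}
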